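\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,parskip}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\pull}{\rightsquigarrow}
\newcommand{\bi}{\leftrightarrow}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}

\title{A Graphical Criterion for Linear Causal Bounds\\ with Any Number of Hidden Causes}
\author{Claude}
\date{Autonomous unpublished manuscript}

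\begin{document}
\maketitle

\begin{abstract}
Sharp bounds on a counterfactual query in a discrete causal model solve a polynomial program. \citet{bellot} characterized when this program is linear, for diagrams with at most two hidden causes per confounded component, and asked which larger components have a polytope as their feasible set. We answer this question and characterize linearity on every diagram. Collect the variables of a component that have an observed parent, and repeatedly add any variable that shares some, but not all, of its hidden causes with a variable already collected. The feasible set is a polytope at every positive compatible table exactly when one hidden cause acts on everything collected. When this test fails, no change of formulation helps: at some positive rational table even the convex hull of the feasible set is not a polytope, and a query with rational coefficients has an irrational sharp bound. The results hold for all finite domains with at least two values.
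\end{abstract}

\section{Introduction}

Observational data and a causal diagram usually confine a counterfactual probability to an interval without determining it. For discrete variables the endpoints of this interval solve a polynomial program \citep{zhang,duarte}. In some diagrams, such as the instrument of \citet{balke}, the program is linear, and the endpoints can be computed exactly by standard methods. \citet{sachs23} gave a general sufficient condition for this to happen.

\citet[Theorem~1]{bellot} obtained necessary and sufficient conditions, assuming that each confounded component has at most two hidden causes. The central condition, \emph{covering}, decides whether the response laws that fit the data form a polytope. The corresponding question for three or more hidden causes is stated there as open (Appendix~B.3). Moreover, the necessity proved there concerns one formulation of the problem. It shows that the feasible set is not convex, which leaves room for a different linear program with the same optimal values.

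This paper settles both points. We attach to each component a set of variables, its \emph{core}, found by a reachability search in the diagram. Our main finding is the following.

\begin{center}
\begin{minipage}{0.85\textwidth}
\centering\itshape
If one hidden cause acts on the whole core of a component, an explicit linear program gives the sharp bounds of every linear query on that component. Otherwise there is a positive table at which no linear program, of any size, does so.
\end{minipage}
\end{center}

Together with a test on the objective, this characterizes linearity of the partial identification program for every diagram and every linear query (Theorem~\ref{thm:lp}). The impossibility statement is Theorem~\ref{thm:dich}. It is new already for two hidden causes.

Two things change beyond two hidden causes. First, it is no longer enough that one hidden cause acts on all variables that have a parent. A component with a single such variable can fail. Second, when the feasible set is a polytope, it need not be cut out by the data and independence equations. Bell inequalities appear, and the linear program uses an enlarged set of response types to capture them.

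Bellot's theorem has a further clause, \emph{saturation}, on whether the program also detects tables that the diagram cannot produce. Such tables have no sharp bounds. We treat their detection separately (Proposition~\ref{prop:compat}) and do not give a graphical test for saturation. Proofs are in Appendix~\ref{app:proofs}, and related work is discussed in Appendix~\ref{app:related}.

\section{Background}

A \emph{causal diagram} $\G$ is a directed acyclic graph on observed variables, together with a family of subsets called \emph{hyperedges}. Each hyperedge $h$ carries a latent variable $U_h$ with arbitrary range, and the latents are independent. In a \emph{model} on $\G$, each variable $V$ is a function of its parents and of the $U_h$ with $h\ni V$. We say that $V$ \emph{hears} these latents. Each $V$ takes values in a fixed set $\{0,\dots,n_V-1\}$ with $n_V\ge2$. A \emph{root} is a variable with no observed parent.

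We give an unconfounded variable $V$ the hyperedge $\{V\}$, and we delete any hyperedge contained in another. Nothing is lost, since private noise and the latent of a deleted hyperedge can be stored on a larger hyperedge. A \emph{face} is a subset of a hyperedge. Two distinct variables are \emph{adjacent} if they form a face. The connected components of adjacency are the \emph{$c$-components}. The faces inside a component $C$ form a simplicial complex $\Delta_C$, whose maximal faces are the hyperedges. For a complex $\Delta$ and a set $T$ of vertices, $\Delta[T]$ consists of the faces contained in $T$.

\subsection{Response types and network laws}

\begin{definition}[Network law]
Let each vertex of a complex $\Delta$ have a finite set of outputs. A \emph{network law} is the joint law of outputs $g_V(U_h:h\ni V)$, where $h$ ranges over the maximal faces and the $U_h$ are independent. We write $\Net(\Delta)$ for the set of network laws.
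\end{definition}

Independent randomness placed on any face can be absorbed into a maximal face, and we use this freely. By \citet[Proposition~1]{rosset}, each $U_h$ may be restricted to $d+1$ values, where $d$ is the number of joint outputs, if the vertices respond by stochastic kernels. Thus $\Net(\Delta)$ is the image of a product of simplices under a polynomial map with integer coefficients. In particular it is compact and semialgebraic over $\QQ$.

The \emph{response type} $R_V$ is the map from parent values to values of $V$ that the latents select. The response type of a root is its value. A model determines a law $q_C\in\Net(\Delta_C)$ for the response types of each component. Different components are independent, and every tuple of such laws comes from a model.

\begin{definition}[Linear query]
Let $C_1,\dots,C_m$ be the components. A \emph{linear query} is a linear combination of probabilities of counterfactual events. Equivalently, it is a multilinear form
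\begin{equation}\label{eq:query}
f(q_1,\dots,q_m)=\sum_{\br}c(\br)\prod_{j=1}^m q_j(\br_{C_j}).
\end{equation}
It is \emph{rational} if $c$ is rational, and it is a query \emph{on $C$} if $c$ depends only on $\br_C$.
\end{definition}

The two descriptions agree because the response types determine every counterfactual, and each event $\{R_V=r\}$ is a conjunction of counterfactual statements. Division by an observed probability only rescales the bounds, so we omit it.

\subsection{The partial identification program}

For a configuration $\bv$ of all the variables, put
\[
(A_Cq)(\bv)=q\{\br_C:\ r_V(\mathrm{pa}_V)=v_V\text{ for all }V\in C\}.
\]
A model produces the table $\prod_C(A_Cq_C)(\bv)$. For a positive table $P$ and a fixed causal order, the \emph{$c$-factor} of $C$ is $P_C(\bv)=\prod_{V_k\in C}P(v_k\mid\bv_{<k})$. A model produces $P$ if and only if $A_Cq_C=P_C$ for every $C$ \citep{tian}.

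\begin{definition}[Feasible sets and sharp bounds]
A table is \emph{admissible} if it is positive and some model on $\G$ produces it. The \emph{feasible set} of $C$ is
\[
F_C(P)=\{q\in\Net(\Delta_C):A_Cq=P_C\}.
\]
The \emph{sharp bounds} at an admissible table are the minimum and maximum of $f$ on $\prod_CF_C(P)$.
\end{definition}

\section{Necessary and sufficient conditions on every diagram}

\subsection{The reduced program and its lift}

\begin{definition}[Reduced program]
A component is \emph{removed} if the array $c$ in \eqref{eq:query} depends on its response types only through its roots. Then $f$ uses only the law of those roots, which is a margin of $P$. Let $C_1,\dots,C_K$ be the \emph{remaining} components. The \emph{reduced program} substitutes these margins and optimizes $f$ over $F_{C_1}(P)\times\dots\times F_{C_K}(P)$. It is \emph{linear at $P$} if each of these $K$ sets is a polytope and $f$ agrees with an affine function on their product.
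\end{definition}

This follows \citet{bellot}, except that we allow any polytope and do not eliminate ``pinned'' variables. A pinned variable is unconfounded, its feasible set is a polytope, and $f$ does not vary over that set. Keeping it therefore has no effect on linearity.

\begin{definition}[Core and covering]\label{def:core}
Write $V\pull W$ if some hyperedge contains both $V$ and $W$, and some hyperedge contains $W$ but not $V$. The \emph{core} of a component consists of its non-roots and of all variables reachable from them along $\pull$. The component is \emph{covered} if one hyperedge contains its core.
\end{definition}

So $V\pull W$ means that $V$ hears some, but not all, of the latents of $W$. Covering is decided in time polynomial in the size of the diagram. It does not depend on the domains.

\begin{example}[Two hyperedges]
A variable on only one hyperedge receives no arrow $\pull$. With two hyperedges $H_1,H_2$, the core therefore adds to the non-roots only variables of $H_1\cap H_2$. The component is covered exactly when $H_1$ or $H_2$ contains all non-roots. This is Bellot's condition.\qed
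\end{example}

\begin{example}[Bidirected edges]\label{ex:pairwise}
Suppose all hyperedges of $C$ are pairs and $C$ contains a non-root. Then $V\pull W$ exactly when $V\bi W$ and $W$ lies on at least two edges. By connectedness, the core consists of the non-roots and all variables on at least two edges. So $C$ is covered exactly when, for some bidirected edge, every variable off that edge is a root lying on a single bidirected edge.

For instance, let $X\to Y$ be the only directed edge. The path $Z\bi X\bi Y\bi W$ is covered. The path $W\bi Z\bi X\bi Y$ is not, although $Y$ is its only non-root.\qed
\end{example}

\begin{definition}[Lifted types]\label{def:lift}
Let $C$ be covered, with core $D$, and let $T=C\setminus D$. All variables of $T$ are roots. For $V\in D$, let $T_V$ be the variables of $T$ adjacent to $V$. A \emph{lifted type} $\rho_V$ is a map from values of $T_V$ to response types of $V$. For a value $t$ of $T$, write $\rho_V(t)$ for $\rho_V$ applied to the $T_V$-part of $t$, and $\rho(t)=(\rho_V(t))_{V\in D}$. For vectors $\pi$ indexed by $t$ and $\mu$ indexed by $\rho=(\rho_V)_{V\in D}$, define
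\begin{align*}
(\pi\star\mu)(t,\br_D)&=\pi(t)\,\mu\{\rho:\rho(t)=\br_D\},\\
(B_C\mu)(\bv)&=\mu\{\rho:\rho_V(\bv_T)(\mathrm{pa}_V)=v_V\text{ for all }V\in D\}.
\end{align*}
The \emph{lifted constraints} of $C$ at a positive table $P$ are
\begin{equation}\label{eq:lifted}
(B_C\mu)(\bv)=\frac{P_C(\bv)}{P(\bv_T)}\quad\text{for all }\bv,\qquad \one^\top\mu=1,\qquad\mu\ge0.
\end{equation}
\end{definition}

These are the usual response-type constraints for a diagram in which $D$ has one latent and each $V\in D$ has the extra parents $T_V$.

\begin{definition}[Linearity of the objective]\label{def:obj}
For a covered component $C$, let $L_C$ be the span of the vectors $e_t\star\nu$, where $e_t$ is the point mass at a value of $T$, $B_C\nu=0$ and $\one^\top\nu=0$. Suppose every remaining component is covered. The \emph{objective is linear} if, for all distinct $i,j\le K$,
\[
f(x_1,\dots,x_m)=0\quad\text{whenever }x_i\in L_{C_i}\text{ and }x_j\in L_{C_j},
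\]
the other arguments being arbitrary vectors.
\end{definition}

This is a version of Bellot's four-term test that does not refer to a table. It is checked on bases by linear algebra, and it holds automatically when $K\le1$.

\subsection{The criterion}

\begin{theorem}[Linear bounds on every diagram]\label{thm:lp}
Let $\G$ be any diagram and $f$ any linear query. The reduced program is linear at every admissible table if and only if every remaining component is covered and the objective is linear. In that case the sharp bounds are the optimal values of
\begin{equation}\label{eq:lp}
\min/\max\quad c_0+\sum_{j=1}^Kc_j^\top\mu_j\qquad\text{s.t. each $\mu_j$ satisfies \eqref{eq:lifted} for $C_j$},
\end{equation}
where $c_0,\dots,c_K$ are rational functions of $P$, given by \eqref{eq:cost} below.
\end{theorem}

The next theorem shows that the need for covering does not come from our choice of unknowns.

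\begin{theorem}[Covering is necessary for any linear program]\label{thm:dich}
For any diagram, any domains and any component $C$, the following are equivalent.
\begin{enumerate}[label=(\alph*),itemsep=0.1em]
\item $C$ is covered.
\item $F_C(P)$ is a polytope for every admissible $P$.
\item The convex hull of $F_C(P)$ is a polytope for every admissible $P$.
\item Every rational linear query on $C$ has rational sharp bounds at every rational admissible $P$.
\end{enumerate}
If $C$ is not covered, then (b), (c) and (d) fail at one and the same rational admissible table.
\end{theorem}

The sharp bounds of the linear queries on $C$ determine $\conv F_C(P)$, and a bounded linear image of a polyhedron is a polytope. So the failure of (c) rules out every finite system of linear constraints that would serve all queries on $C$, even with auxiliary unknowns and real coefficients chosen for that table. The failure of (d) concerns a single query. It rules out every linear program for that query whose coefficients are rational at rational tables, for example any program built from the table by arithmetic operations and comparisons.

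Theorem~\ref{thm:dich} does not say that every query on an uncovered component is affected. An observational probability, for example, is identified on any diagram.

\begin{corollary}[All queries]\label{cor:all}
Every rational linear query on $\G$, including those that involve several components, has rational sharp bounds at every rational admissible table if and only if every component of $\G$ is covered.
\end{corollary}

\subsection{Linear assumptions and compatibility}

A \emph{linear assumption} is a finite set of linear equations and weak inequalities in $q_1,\dots,q_K$, with coefficients determined by $P$. Examples are monotone response and the anchored sensitivity models listed by \citet{bellot}.

\begin{proposition}[Linear assumptions]\label{prop:assume}
Suppose the conditions of Theorem~\ref{thm:lp} hold and $P$ is admissible. Substitute $q_j=P(T_j)\star\mu_j$ in a linear assumption and add the result to \eqref{eq:lp}. This linear program is feasible exactly when some model produces $P$ and obeys the assumption. Its optimal values are then the sharp bounds under the assumption.
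\end{proposition}

\begin{proposition}[Compatibility]\label{prop:compat}
A positive table $P$ is admissible if and only if
\begin{enumerate}[label=(\roman*),itemsep=0.1em]
\item for each covered component, \eqref{eq:lifted} is feasible and the margin $P(T)$ lies in $\Net(\Delta_C[T])$, and
\item for each uncovered component, $F_C(P)$ is nonempty.
\end{enumerate}
\end{proposition}

If each variable of $T$ lies on a single hyperedge, the condition on $P(T)$ says only that the groups of variables on different hyperedges are mutually independent. Under the conditions of Theorem~\ref{thm:lp}, item (ii) concerns only removed components.

\section{Worked examples}

All variables in this section are binary, and $\oplus$ is addition modulo $2$.

\subsection{Three latents and a Bell inequality}

Take $X\to Y$ with $Z\bi X\bi Y\bi W$. The core is $\{X,Y\}$. A lifted type gives $X$ as a function of $Z$ and $(Y_0,Y_1)$ as a function of $W$, so \eqref{eq:lp} has $4\cdot16=64$ unknowns. Let the table be uniform, and consider
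\[
P(X\oplus Y_0\oplus Y_1=ZW).
\]
For each lifted type the event holds at one or three of the four values of $(Z,W)$. So the query lies in $[\frac14,\frac34]$, which is the inequality of \citet{chsh}. Both ends are attained by taking $Z,W,X,Y_0$ to be independent fair bits and $Y_1=Y_0\oplus X$ or its negation.

Independence equations do not give these bounds. The law with $Y_1=Y_0\oplus X\oplus ZW$, an instance of the box of \citet{pr}, also produces the uniform table. It satisfies $Z\perp(R_Y,W)$ and $(Z,X)\perp W$, and it gives the query the value $1$.

\subsection{A core reached in several steps}

Take $A\to Y$ with hyperedges $\{Y,A,B\}$, $\{Y,B,E\}$ and $\{Y,E,F\}$. The only non-root, $Y$, hears every latent. The core is $\{Y\}$ and the component is covered. Now add a root $W$ with $A\bi W$. Then $Y\pull A\pull B\pull E$, and no hyperedge contains both $A$ and $E$. By Theorem~\ref{thm:dich} some rational query now has an irrational bound, although $W$ has no directed edge and shares no latent with $Y$.

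\subsection{An irrational bound}

Take $X\to Y\to W$ with $Y\bi X\bi W$, which is Bellot's example of failed covering, and let the table be uniform. Let $S$ be the event $Y_{X=0}\ne Y_{X=1}$ and $S'$ the event $W_{Y=0}\ne W_{Y=1}$. Consider
\[
4P(X{=}1,S,S')-P(S)-P(S').
\]
The events $S$ and $S'$ are independent. With $x=\sqrt{P(S)P(S')}$, the query is at most $4\min(x^2,\frac12)-2x\le2-\sqrt2$. Equality holds when $P(S)=P(S')=1/\sqrt2$ and $X$ is the indicator of $S\cap S'$. Taking $Y_{X=0}$ and $W_{Y=0}$ to be further independent fair bits makes the table uniform. The sharp upper bound is therefore $2-\sqrt2$.

\section{Conclusion}

The core of a component decides whether its counterfactual bounds can be computed by linear programming, for any number of hidden causes and any finite domains. Covered components admit the explicit program \eqref{eq:lp}, which also accommodates linear assumptions. Uncovered components have non-polyhedral feasible sets and irrational bounds.

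As with other response-type programs, \eqref{eq:lp} can be very large, and we make no claim about the cost of solving it. Two questions are left open here. One is a graphical test for saturation beyond two hyperedges. The other is to determine which individual queries on an uncovered component still have bounds given by some linear program.

\appendix

\section{Proofs}\label{app:proofs}

Section~\ref{app:lift} treats covered components. For the converse we show that every uncovered component contains an optimization problem whose value is a square root. Section~\ref{app:curved} defines this property and gives two ways to pass it to a larger complex. Section~\ref{app:five} verifies it in five small cases, and Section~\ref{app:class} reduces every uncovered component to these. Section~\ref{app:positive} passes to positive tables.

\subsection{Lifting}\label{app:lift}

\begin{lemma}[Lifting]\label{lem:lift}
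Let $C$ be covered. Then $\Net(\Delta_C)$ consists of the laws $\pi\star\mu$, where $\pi\in\Net(\Delta_C[T])$ and $\mu$ is any law on lifted types. For admissible $P$,
\[
F_C(P)=\{P(T)\star\mu:\ \mu\text{ satisfies \eqref{eq:lifted}}\}.
\]
\end{lemma}

\begin{proof}
\emph{Blocks.} No arrow $\pull$ leaves $D$. Hence, if $V\in D$ is adjacent to $W\in T$, then $V$ lies on every hyperedge containing $W$. In particular $V$ is adjacent to every neighbor of $W$ in $T$. Call the connected components of $\Delta_C[T]$ \emph{blocks}. It follows that $T_V$ is a union of blocks. Each hyperedge meets at most one block. Let $U_J$ collect the latents of the hyperedges meeting the block $J$, and let $U_0$ collect the other latents of $C$. The value of $J$ is a function of $U_J$. For $V\in D$, the type $R_V$ is a function $g_V$ of $U_0$ and of the $U_J$ with $J\subseteq T_V$.

\emph{Every network law lifts.} Let $\pi$ be the law of $T$, which lies in $\Net(\Delta_C[T])$. Given $T=t$, the bundles $U_0,U_J$ remain independent, $U_0$ keeps its law, and $U_J$ has its conditional law given $J=t_J$. Draw $U_0$, and independently, for every block $J$ and every value $s$ of $J$, draw $U_J^s$ from the law of $U_J$ given $J=s$. If $s$ has probability zero, use the unconditional law. Set
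\[
\rho_V(t)=g_V\bigl(U_0,(U_J^{t_J})_{J\subseteq T_V}\bigr).
\]
Whenever $\pi(t)>0$, the vector $\rho(t)$ has the law of $R_D$ given $T=t$. So the original law is $\pi\star\mu$, where $\mu$ is the law of $\rho$.

\emph{Every lift is a network law.} Realize $\pi$ by latents on the hyperedges meeting $T$. Store an independent $\rho\sim\mu$ on a hyperedge containing $D$. Each $V\in D$ hears every latent of every variable of $T_V$. It can therefore compute their values and take the type $\rho_V(t)$.

\emph{Feasible set.} The definitions give
\begin{equation}\label{eq:AB}
A_C(\pi\star\mu)(\bv)=\pi(\bv_T)\,(B_C\mu)(\bv).
\end{equation}
If $P$ is admissible, then $P(T)\in\Net(\Delta_C[T])$. Also, every $q\in F_C(P)$ belongs to a model producing $P$, so its $T$-margin is $P(T)$. The second claim now follows from \eqref{eq:AB}.
\end{proof}

\subsection{Curved complexes}\label{app:curved}

We use two elementary facts. The first also appears in \citet{bellot}. Equalities of random variables and inclusions of events are understood almost surely.

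\begin{lemma}[Agreement and exclusion]\label{lem:basic}\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0.1em]
\item If a bounded random variable is a function of each of two subfamilies of an independent family, it is a function of their intersection.
\item Let $\alpha,\beta,\gamma$ be independent. If an event $E$ of $(\beta,\gamma)$ and an event $E'$ of $(\alpha,\gamma)$ are disjoint, then some event $G$ of $\gamma$ has $E\subseteq G$ and $E'\subseteq G^c$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), write the variable as a function of the first subfamily and take its conditional expectation given the second. For (b), note that $\Pr(E\mid\gamma)\Pr(E'\mid\gamma)=0$ and take $G=\{\Pr(E\mid\gamma)>0\}$.
\end{proof}

Let $\Delta$ be a complex with a set $N$ of \emph{marked} vertices. Until Section~\ref{app:positive}, unmarked vertices have outputs in $\{0,1\}$ and marked vertices have outputs in $\{0,1,*\}$. The symbol $*$ will stand for a non-constant response type. A \emph{completion} of a random output vector $O$ is a random vector of bits, coupled with $O$ in any way, that agrees with $O$ wherever $O$ is not $*$. The \emph{fair completion} replaces each $*$ by an independent fair bit.

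\begin{definition}[Curved complex]\label{def:curved}
The pair $(\Delta,N)$ is \emph{curved} if there are a rational law $p$ on bit vectors, a set $\Phi$ of \emph{forbidden} output vectors, affine functionals $\xi,\eta$ of the output law with rational coefficients, a rational $k>0$, and an interval $I\subset(0,\infty)$ of positive length, such that for every $\theta\in I$:
\begin{enumerate}[label=(C\arabic*),itemsep=0.1em,leftmargin=3em]
\item $\theta\xi+\eta\ge2\sqrt{k\theta}$ for every network law that gives $\Phi$ probability zero and has some completion with law $p$;
\item equality holds for some network law that gives $\Phi$ probability zero and whose fair completion has law $p$.
\end{enumerate}
\end{definition}

A marked vertex \emph{masks} an event if it outputs $*$ on that event and a private fair bit otherwise. Its fair completion is then a fair bit independent of everything else in the construction.

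Let $\sigma_1,\dots,\sigma_n$ be disjoint nonempty faces of $\Delta$. They define a \emph{minor} on $\{1,\dots,n\}$, in which $J$ is a face when $\bigcup_{i\in J}\sigma_i$ is a face of $\Delta$. An index $i$ may be marked only if $\sigma_i$ is a single marked vertex. Taking singletons shows that induced subcomplexes are minors.

\begin{lemma}[Minors]\label{lem:minor}
If a minor of $(\Delta,N)$ is curved, then so is $(\Delta,N)$.
\end{lemma}

\begin{proof}
Extend $p$ by copying bit $i$ to all of $\sigma_i$ and setting the other vertices to $0$. Choose a representative of each $\sigma_i$, and evaluate $\xi$, $\eta$ and $\Phi$ on the representatives. In addition, forbid $*$ at every vertex that does not represent a marked index.

A law from (C2) extends in the same way, because a latent on the face $J$ can be placed on $\bigcup_{i\in J}\sigma_i$. For (C1), the outputs on an unmarked $\sigma_i$ equal their completions, so they agree. By Lemma~\ref{lem:basic}(a), their common value is a function of the $U_h$ with $h\supseteq\sigma_i$. The same holds trivially for marked $i$. For each $h$ the set $\{i:\sigma_i\subseteq h\}$ is a face of the minor. So the representatives have a network law on the minor, and its inequality applies.
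\end{proof}

\begin{lemma}[Moving the mark]\label{lem:move}
Let $\Delta$ have vertex set $\Gamma\sqcup\{y,w\}$, and let $a\in\Gamma$. Suppose that $\sigma\cup\{y\}$ is a face for every face $\sigma\subseteq\Gamma$. Suppose also that $w$ lies in exactly one maximal face $\tau$, with $a\in\tau$ and $y\notin\tau$. If $(\Delta[\Gamma],\{a\})$ is curved, then so is $(\Delta,\{y\})$.
\end{lemma}

\begin{proof}
Let $p,\Phi,\xi,\eta,k,I$ be the data for $\Delta[\Gamma]$. Given outputs $O$ on $\Delta$, let $m$ be the indicator of $O_y=*$. Define outputs $O'$ on $\Gamma$ by
\[
O'_a=\begin{cases}O_a&\text{if }O_a=m,\\ *&\text{otherwise,}\end{cases}
\qquad O'_v=O_v\quad(v\ne a).
\]
Extend $p$ by independent fair bits at $y$ and $w$. Forbid $\{O_w=0,\ O_a\ne m\}$ and $\{O_w=1,\ O'\in\Phi\}$. Evaluate $\xi$ and $\eta$ at the vector $2\Pr(O'=\cdot\,,\ O_w=1)$.

\emph{(C1).} The bit $O_w$ is fair and is a function of $U_\tau$. Conditioning on it keeps the latents independent and changes only the law of $U_\tau$. Given $O_w=0$ we have $m=O_a$. By Lemma~\ref{lem:basic}(a), $m$ then equals a function of the latents that $y$ and $a$ share. This identity does not involve $U_\tau$, because $y\notin\tau$. Hence it also holds given $O_w=1$. So, given $O_w=1$, the output $O'_a$ is a function of the latents of $a$, and $O'$ has a network law on $\Delta[\Gamma]$. This law avoids $\Phi$, and $O_\Gamma$ is a completion with law $p$. The inequality follows.

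\emph{(C2).} Generate $O'$ from a law given by (C2) on $\Delta[\Gamma]$, and let $y$ hear all the latents used. Put $(a_0,a_1)=(O'_a,O'_a)$ if $O'_a\ne*$. Otherwise let $(a_0,a_1)$ be $(0,1)$ or $(1,0)$ according to a fair bit on the face $\{a,y\}$. Let $O_w$ be a fair bit placed on $\{a,w\}$. The vertex $a$ outputs $a_{O_w}$, the vertex $y$ masks $\{a_0=1\}$, and every other $v$ outputs $O'_v$. Given either value of $O_w$, the vector $O_\Gamma$ is a fair completion of $O'$. So the fair completion of $O$ has the required law. When $O_w=0$ we have $O_a=m$, and when $O_w=1$ the displayed rule returns $O'$. Thus nothing forbidden occurs, and equality holds.
\end{proof}

\subsection{Five obstructions}\label{app:five}

Paths and cycles below are complexes whose maximal faces are their edges.

\begin{lemma}[Obstructions]\label{lem:five}
The following are curved.
\begin{enumerate}[label=(\arabic*),itemsep=0.1em]
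\item The path $y,a,y'$, with $y$ and $y'$ marked.
\item Any complex on $\{a,b,c,y\}$ in which $a,b,c$ are pairwise adjacent but do not form a face, the marked vertex is $y\notin\{a,b\}$, and every maximal face containing $y$ contains $c$. The case $y=c$ is allowed.
\item The four-cycle $y,a,w,b$, with $y$ marked.
\item The path $y,a,b,w$, with $y$ marked.
\item The path $w,a,y,b,w'$, with $y$ marked.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the name of a vertex for its output, and $S$ denotes $\{y=*\}$ unless stated otherwise. In cases (1)--(4) we show that $\xi>0$ and $\xi\eta\ge k$ under the hypotheses of (C1). We then give laws of the kind required in (C2) for which $\xi\eta=k$ and $\xi$ sweeps an interval. This suffices by the inequality of arithmetic and geometric means, with equality at $\xi=\sqrt{k/\theta}$.

\emph{Case (1).} Let $p$ be uniform and $S'=\{y'=*\}$. Forbid $\{a=1\}\setminus(S\cap S')$. Put $\xi=\Pr(S)$ and $\eta=\Pr(S')$. By independence, $\xi\eta\ge\Pr(a=1)=\frac12$. For equality, let $y$ and $y'$ mask events of probabilities $x\in[\frac12,1]$ and $1/(2x)$, and let $a$ be the indicator of their intersection.

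\emph{Case (2).} If $y\ne c$, redefine $S$ as the event that $c$ differs from the indicator of $y=*$. In either case $S$ is determined by the latents of $c$. Under $p$, let $\{a=1\}$ and $\{b=1\}$ be disjoint events of probability $\frac14$, and let the other bits be independent and fair. Forbid $S\cap\{b=1\}$. Put
\begin{equation}\label{eq:ze}
z=\Pr(S,\,a=1),\qquad e=\Pr(S,\,a=0).
\end{equation}
Every maximal face misses one of $a,b,c$. So we can split the latents into independent bundles $\alpha,\beta,\gamma$, not heard by $a,b,c$ respectively. Lemma~\ref{lem:basic}(b) gives an event $G$ of $\gamma$ and an event $L$ of $\alpha$, of probabilities $g$ and $l$, with
\[
\{a=1\}\subseteq G,\qquad S\subseteq L,\qquad\{b=1\}\subseteq G^c\cap L^c.
\]
Since $a$ is independent of $L$ and $S$ is independent of $G$,
\[
(1-g)(1-l)\ge\tfrac14,\qquad z\le l/4,\qquad e\ge\Pr(S\setminus G)=(1-g)(e+z).
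\]
Therefore $(1-4z)e\ge(e+z)/4$, which rearranges to $(3-16z)(1+16e)\ge3$. Take $\xi=3-16z$, $\eta=1+16e$ and $k=3$. Since $\eta>0$, also $\xi>0$.

For equality, choose $l\in[0,\frac23]$ and define $g\in[\frac14,\frac34]$ by $(1-g)(1-l)=\frac14$. Place independent events $G,L,M$ of probabilities $g,l,1/(4g)$ on the edges $ab,bc,ac$. Arrange that
\[
\{a=1\}=G\cap M,\qquad\{b=1\}=G^c\cap L^c,\qquad S=L\cap M.
\]
If $y=c$, this vertex masks $L\cap M$. Otherwise place a fair bit $m$ on the edge $yc$, let $y$ mask $\{m=1\}$, and let $c=m\oplus\one_{L\cap M}$. The fair completion has law $p$, all the inequalities above are equalities, and $\xi=3-4l$.

\emph{Case (3).} Under $p$, the events $\{a=1\},\{b=1\},\{w=1\}$ each have probability $\frac14$. The first two are independent, the third is disjoint from both, and $y$ is an independent fair bit. Forbid $S\cap\{b=1\}$, and define $z,e$ by \eqref{eq:ze}. Lemma~\ref{lem:basic}(b) gives events $G,L,H$ of the latents on $aw,bw,yb$, of probabilities $g,l,\kappa$, with
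\[
\{a=1\}\subseteq G,\qquad\{b=1\}\subseteq L\cap H,\qquad\{w=1\}\subseteq G^c\cap L^c,\qquad S\subseteq H^c.
\]
As before, independence gives
\[
(1-g)(1-l)\ge\tfrac14,\qquad l\kappa\ge\tfrac14,\qquad z\le(1-\kappa)/4,\qquad e\ge(1-g)(e+z).
\]
Put $d=1-4z$. Then $d\ge\kappa>0$ and $l\ge1/(4d)$, so
\[
\frac{e+z}4\le(1-l)e\le\Bigl(1-\frac1{4d}\Bigr)e,
\qquad\text{that is,}\qquad zd\le2(1-6z)e.
\]
Take $\xi=1-6z$ and $\eta=1-12z+36e$. If $z=0$ then $\xi=1$, and if $z>0$ the last inequality forces $\xi>0$. Moreover
\[
\xi\eta\ge(1-6z)(1-12z)+18z(1-4z)=1.
\]
For equality, choose $l\in[\frac14,\frac23]$, define $g\in[\frac14,\frac23]$ by $(1-g)(1-l)=\frac14$, and put $\kappa=1/(4l)$. Take $G,L,H$ with these probabilities and an event $M$ of probability $1/(4g)$ on $ya$. Let $a,b,w$ be the indicators of $G\cap M$, $L\cap H$ and $G^c\cap L^c$, and let $y$ mask $M\setminus H$. The fair completion has law $p$, all the inequalities are equalities, and $\xi=(3\kappa-1)/2$ sweeps $[\frac1{16},1]$.

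\emph{Case (4).} Under $p$, the bit $y$ is independent and fair, $w$ is fair, and
\[
p(a=1\mid w)=\tfrac5{16},\qquad p(b=1\mid w)=\tfrac12,\qquad p(a=b=1\mid w)=\tfrac w{16}.
\]
Forbid $\{a=b=w=1\}\setminus S$. Draw two fresh copies of the latent on $bw$, conditioned on $w=0$ and on $w=1$. Feeding them to $b$ gives bits $b_0,b_1$ such that $(y,a,b_i)$ has the law of $(y,a,b)$ given $w=i$. The event $E=\{b_0=0,b_1=1\}$ is independent of $S$. Put $s=\Pr(S)$.

The event $\{a=1,b_0=1\}$ is null. Hence $\{a=1,b_1=1\}$, which has probability $\frac1{16}$, lies in $S\cap E$. So $s\Pr(E)\ge\frac1{16}$. On $E\setminus S$ we must have $a=0$, and therefore
\[
e:=2\Pr(S^c,\,a=b=w=0)=\Pr(S^c,\,a=b_0=0)\ge(1-s)\Pr(E).
\]
It follows that $s(e+\frac1{16})\ge\frac1{16}$. Take $\xi=s$, $\eta=e+\frac1{16}$ and $k=\frac1{16}$.

For equality, choose $s\in[\frac12,1]$ and put $u=1/(16s)$. Let $y$ mask an event $S$ of probability $s$ on $ya$. On $ab$ place a pair $b_0b_1$ that equals each of $01,10$ with probability $u$ and each of $00,11$ with probability $\frac12-u$. Let $w$ be a fair bit on $bw$, and let $b=b_w$. Let $a=1$ on $S\cap\{01\}$ and on $S^c\cap\{00\}$. On $S\cap\{00\}$, let $a=1$ with a probability chosen so that $\Pr(a=1,\,b_0b_1=00)=\frac14$. This is possible because $(1-s)(\frac12-u)\le\frac14\le\frac12-u$. Let $a=0$ elsewhere. The fair completion has law $p$ and $e=(1-s)u$, so $\xi\eta=\frac1{16}$.

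\emph{Case (5).} Under $p$, the bits $w,w'$ are independent and fair, and
\[
p(a,y,b\mid w,w')=\tfrac18-\tfrac1{32}(-1)^{a+y+b+w+w'}.
\]
Forbid $S\cap\{a=1\}$ and $S\cap\{b=1,w'=0\}$. Resample the latents of both end edges as in case (4). This gives independent pairs $(a_0,a_1)$ and $(b_0,b_1)$ such that $(a_i,y,b_j)$ has the law of $(a,y,b)$ given $w=i,w'=j$. All four bits are fair. So $a_0a_1$ equals each of $01,10$ with some probability $u$, and each of $00,11$ with probability $\frac12-u$. Define $u'$ in the same way for $b_0b_1$.

When $a=1$ the output $y$ equals its completion, so $\Pr(a_i=y=b_j=1)=\frac18+\frac1{32}(-1)^{i+j}$. With $\chi=(a_1-a_0)(b_1-b_0)$, the alternating sum of these four probabilities gives
\[
\tfrac18=\mathbb{E}\bigl[\one_{\{y=1\}}\,\chi\bigr]\le\Pr(\chi=1)=2uu'.
\]
Thus $u>0$ and $u'\ge1/(16u)$. Also $S\subseteq\{a_0=a_1=b_0=0\}$. Putting $s=\Pr(S)$ and $z=2\Pr(S,\,b=0,\,w'=1)=\Pr(S,\,b_1=0)$, we obtain
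\[
s\le\tfrac12\bigl(\tfrac12-u\bigr),\qquad
z\le\bigl(\tfrac12-u\bigr)\bigl(\tfrac12-u'\bigr)\le\tfrac5{16}-\tfrac12\bigl(u+\tfrac1{16u}\bigr).
\]
Take $\xi=\frac12-2s\ge u$, $\eta=\frac58-2z-\xi$, $k=\frac1{16}$ and $I=[1,4]$. For $\theta\in I$,
\[
\theta\xi+\eta=(\theta-1)\xi+\tfrac58-2z\ge\theta u+\tfrac1{16u}\ge2\sqrt{k\theta}.
\]
For equality, take $u=1/(4\sqrt\theta)$ and $u'=\sqrt\theta/4$, both at most $\frac12$. Place the two pairs on the edges $ay$ and $yb$, place fair bits $w,w'$ on the end edges, and let $a=a_w$ and $b=b_{w'}$. Let $y=*$ on $\{a_0=a_1=b_0=0\}$. Elsewhere let $y$ be a bit equal to $1$ with probability $(1+\chi)/2$. Since $\chi=0$ on $S$, the fair completion of $y$ equals $1$ with conditional probability $(1+\chi)/2$ everywhere. We have $\mathbb{E}[\one_{\{a_i=x\}}(a_1-a_0)]=(-1)^{x+i}u$, and likewise for $b$. As $uu'=\frac1{16}$, the fair completion has law $p$. All the inequalities above are equalities.
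\end{proof}

\subsection{Classification}\label{app:class}

In any complex, define $\pull$ from the maximal faces as in Definition~\ref{def:core}. Equivalently, $u\pull v$ when $u,v$ are adjacent and, for some face $\sigma\ni v$, the set $\sigma\cup\{u\}$ is not a face. Let $\cl(N)$ consist of $N$ and all vertices reachable from it. Then $\cl(N)=\bigcup_{y\in N}\cl(y)$.

\begin{lemma}[One or two marks suffice]\label{lem:pair}
If $\cl(N)$ is not a face, then $\cl(y)$ is not a face for some $y\in N$, or $N$ contains two distinct non-adjacent vertices.
\end{lemma}

\begin{proof}
Suppose $\cl(y)$ is a face for every $y\in N$. Then $\cl(x)$ is a face for every $x\in\cl(N)$. Let $M\subseteq\cl(N)$ be a minimal non-face. If $|M|\ge3$, then $u\pull v$ for all distinct $u,v\in M$, as the face $M\setminus\{u\}$ shows. This gives $M\subseteq\cl(u)$, a contradiction. So $\cl(N)$ contains distinct non-adjacent vertices $x,x'$.

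Choose such a pair to minimize the sum of their $\pull$-distances from $N$. Suppose $x\notin N$, and let $u\pull x$ be the last step of a shortest path from $N$. Then $u\ne x'$, and $u$ is adjacent to $x'$ by minimality. The face $\{u,x\}$ shows that $x'\pull u$. So $\cl(x')$ contains both $x$ and $x'$, a contradiction. Hence $x\in N$, and by symmetry $x'\in N$.
\end{proof}

\begin{lemma}[One mark]\label{lem:one}
If $\cl(y)$ is not a face of $\Delta$, then $(\Delta,\{y\})$ is curved.
\end{lemma}

\begin{proof}
We use induction on the number of vertices, and apply Lemma~\ref{lem:minor} without further mention. Let $\Gamma$ be the set of neighbors of $y$, and let $\Omega$ be the set of vertices outside $\Gamma\cup\{y\}$.

\emph{Step 1: $y$ lies in a minimal non-face $M$ with $|M|\ge3$.} Split $M\setminus\{y\}$ into two nonempty parts. Together with $\{y\}$ they define a minor of type (2) in Lemma~\ref{lem:five}, with $c=y$. We may therefore assume that no such $M$ exists. This implies
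\begin{equation}\label{eq:cone}
\sigma\cup\{y\}\text{ is a face for every face }\sigma\subseteq\Gamma.
\end{equation}

\emph{Step 2: $c\pull b$ for some $c\in\Gamma$ and $b\in\Omega$.} Take a maximal face $h$ containing $b$ but not $c$, and put $\sigma=h\setminus\{b\}$. This set is nonempty because $b$ has a neighbor, and it omits $y$ because $b\in\Omega$. Form the minor on $\{y\},\{c\},\{b\},\sigma$, and call its last vertex $a$. In this minor $yc$, $cb$ and $ba$ are faces, while $yb$ and $abc$ are not.

If $a$ and $c$ are not adjacent, the minor is the cycle (3) or the path (4), according to whether $ya$ is a face. If they are adjacent, then $\sigma\cup\{c\}$ is a face of $\Delta$. When $ya$ is a face we have $\sigma\subseteq\Gamma$, so $yac$ is a face by \eqref{eq:cone}. Thus the only maximal face containing $y$ is $yc$ or $yac$, and the minor has type (2). We may therefore assume that no arrow goes from $\Gamma$ to $\Omega$. In other words,
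\begin{equation}\label{eq:all}
\text{if $a\in\Gamma$ is adjacent to $w\in\Omega$, then every maximal face containing $w$ contains $a$.}
\end{equation}

\emph{Step 3: passing to $\Delta[\Gamma]$.} Let $\Gamma_0$ be the set of vertices of $\Gamma$ with a neighbor in $\Omega$, and let $\cl'$ denote closure in $\Delta[\Gamma]$. We claim that no arrow of $\Delta$ leaves $\{y\}\cup\cl'(\Gamma_0)$. Such an arrow $u\pull v$ would have $v\in\Gamma\setminus\Gamma_0$. Take a face $\sigma\ni v$ for which $\sigma\cup\{u\}$ is not a face. Since $v\notin\Gamma_0$, we have $\sigma\subseteq\Gamma\cup\{y\}$. By \eqref{eq:cone}, $u\ne y$ and $(\sigma\setminus\{y\})\cup\{u\}$ is not a face. So $u\pull v$ holds in $\Delta[\Gamma]$, and $v\in\cl'(\Gamma_0)$. This proves the claim.

Hence $\cl(y)\subseteq\{y\}\cup\cl'(\Gamma_0)$. By \eqref{eq:cone}, $\cl'(\Gamma_0)$ is not a face. Lemma~\ref{lem:pair}, applied in $\Delta[\Gamma]$, leaves two cases.

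\emph{Step 4: $\cl'(a)$ is not a face for some $a\in\Gamma_0$.} By induction $(\Delta[\Gamma],\{a\})$ is curved. Let $w\in\Omega$ be adjacent to $a$. By \eqref{eq:all}, $w$ and its neighbors in $\Gamma$ form a face. This is the only maximal face of $\Delta[\Gamma\cup\{y,w\}]$ that contains $w$. Lemma~\ref{lem:move} shows that this subcomplex, marked at $y$, is curved.

\emph{Step 5: $\Gamma_0$ contains distinct non-adjacent vertices $a,b$.} Let $w,w'\in\Omega$ be neighbors of $a,b$ respectively. By \eqref{eq:all}, every maximal face containing $w$ contains $a$, and every maximal face containing $w'$ contains $b$. So no face meets both $\{w,a\}$ and $\{b,w'\}$. In particular $w\ne w'$, and $w,a,y,b,w'$ induce the path (5).
\end{proof}

\begin{lemma}[Uncovered components]\label{lem:uncovered}
If $C$ is not covered and $N$ is its set of non-roots, then $(\Delta_C,N)$ is curved.
\end{lemma}

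\begin{proof}
The core is $\cl(N)$. By Lemmas~\ref{lem:minor}, \ref{lem:pair} and~\ref{lem:one}, we may assume that $N$ contains distinct non-adjacent vertices. A shortest path between them exists because $C$ is connected, and it is an induced subcomplex. If it has three vertices, it has type (1). Otherwise its first four vertices have type (4).
\end{proof}

\subsection{Positive tables}\label{app:positive}

We use three standard results. The first two follow from quantifier elimination and cylindrical decomposition \citep[Chapters~2 and~5]{bpr}. The third is Hilbert's irreducibility theorem \citep[Chapter~9]{lang}.
\begin{enumerate}[label=(F\arabic*),itemsep=0.1em,leftmargin=3em]
\item A set defined by a first-order formula over the ordered field of reals, with rational coefficients, is defined by a finite Boolean combination of polynomial equations and inequalities with rational coefficients.
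\item In a semialgebraic family of sets, the finite members have bounded cardinality.
\item Given finitely many irreducible polynomials in $\QQ(x)[z]$, there are infinitely many positive integers $n$ such that setting $x=n$ leaves each of them irreducible over $\QQ$ and of the same degree.
\end{enumerate}

\begin{lemma}[From curvature to bounds]\label{lem:positive}
Let $N$ be the set of non-roots of $C$, and suppose $(\Delta_C,N)$ is curved. Then there is a rational admissible table $P$ at which $\conv F_C(P)$ is not a polytope and some rational linear query on $C$ has an irrational sharp lower bound.
\end{lemma}

\begin{proof}
Let $p,\Phi,\xi,\eta,k,I$ be as in Definition~\ref{def:curved}.

\emph{Step 1: the tables.} For $\varepsilon\in[0,1)$, draw a vector from $p$, and replace each coordinate, independently with probability $\varepsilon$, by a uniform value from its domain. Call the resulting law $p_\varepsilon$. Put
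\[
F_\varepsilon=\{q\in\Net(\Delta_C):(A_Cq)(\bv)=p_\varepsilon(\bv_C)\text{ for all }\bv\},
\]
where the outputs are again response types.

For each $V\in N$ fix a non-constant map $\phi_V$ from parent values to $\{0,1\}$. Take the law given by (C2) for $\theta$, and convert its outputs to response types. A bit becomes that constant response. The symbol $*$ becomes $\phi_V$ or $1-\phi_V$, according to a private fair bit. Then, independently with probability $\varepsilon$, each response is replaced by a uniformly chosen constant. This gives a network law $q^{\theta,\varepsilon}$. At any fixed parent value, the response that encodes $*$ returns an independent fair bit. So $q^{\theta,\varepsilon}\in F_\varepsilon$.

Let $P_\varepsilon$ be the product of $p_\varepsilon$ and the uniform law on the variables outside $C$. It is produced by $q^{\theta,\varepsilon}$ together with independent uniform constant responses outside $C$. For $\varepsilon>0$ it is therefore admissible, and $F_C(P_\varepsilon)=F_\varepsilon$. It is rational when $\varepsilon$ is.

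\emph{Step 2: the queries.} Decode a response type as $*$ if it is non-constant, as $0$ if it is the constant $0$, and as $1$ otherwise. Through this decoding $\xi$ and $\eta$ become affine functionals of $q$. Let $\beta(q)$ be the probability that the decoded vector lies in $\Phi$. For $\delta\in(0,1)$ put
\[
\ell(\theta,\delta)=\min_{q\in F_{\delta^2}}\ \theta\xi(q)+\eta(q)+\beta(q)/\delta.
\]
This is the sharp lower bound at $P_{\delta^2}$ of a linear query on $C$, which is rational if $\theta$ and $\delta$ are. We claim that
\begin{equation}\label{eq:limit}
\lim_{\delta\downarrow0}\ell(\theta,\delta)=2\sqrt{k\theta}\qquad(\theta\in I).
\end{equation}
The decoding of $q^{\theta,\delta^2}$ differs from the outputs in (C2) with probability at most $|C|\delta^2$. So $\ell(\theta,\delta)\le2\sqrt{k\theta}+O(\delta)$.

For the other direction, take minimizers along any sequence $\delta\to0$. Since $\xi$ and $\eta$ are bounded, these minimizers have $\beta=O(\delta)$. By compactness of $\Net(\Delta_C)$, a subsequence converges to some $q\in F_0$ with $\beta(q)=0$. The decoding of $q$ is a network law that avoids $\Phi$. Set the variables outside $C$ to $0$ and evaluate the responses in causal order. The resulting vector has law $p$, and it agrees with each constant response. It is therefore a completion. By (C1), $\theta\xi(q)+\eta(q)\ge2\sqrt{k\theta}$. As $\beta\ge0$, this proves \eqref{eq:limit}.

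\emph{Step 3: the convex hull.} By Carath\'eodory's theorem and (F1), the sets of extreme points of $\conv F_{\delta^2}$ form a semialgebraic family. By (F2), there is an $n_0$ such that each of these hulls that is a polytope has at most $n_0$ vertices. Suppose they are polytopes along a sequence $\delta\to0$. Along that sequence,
\[
\ell(\theta,\delta)=\min_{i\le n_0}\bigl(\theta\,\xi_i(\delta)+\zeta_i(\delta)\bigr),
\]
with the $\xi_i$ bounded and the $\zeta_i$ bounded below. Pass to a subsequence on which they all converge, allowing $\zeta_i\to+\infty$. By \eqref{eq:limit}, $2\sqrt{k\theta}$ is then a minimum of finitely many affine functions on $I$. This contradicts its strict concavity. So $\conv F_{\delta^2}$ is not a polytope for any sufficiently small $\delta$.

\emph{Step 4: irrationality.} Fix $\theta\in I$ with $k\theta=2r^2$ for a rational $r>0$. Such values are rational and dense in $I$, and they make the limit in \eqref{eq:limit} irrational. By (F1), the graph of $\delta\mapsto\ell(\theta,\delta)$ is described by sign conditions on finitely many nonzero polynomials in $\QQ[\delta,z]$. The graph has empty interior, so at each of its points one of these polynomials vanishes. Consider their irreducible factors.

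A factor not involving $z$ has no zero at small $\delta>0$. A factor of degree one in $z$ defines a function in $\QQ(\delta)$, whose limit at $0$ is rational or infinite. By \eqref{eq:limit}, such a factor does not vanish on the graph for small $\delta$. So, for all small $\delta$, the number $\ell(\theta,\delta)$ is a root of a factor of degree at least two in $z$. These factors are irreducible over $\QQ(\delta)$ by Gauss's lemma. Apply (F3) with $x=1/\delta$. For infinitely many integers $n$, none of them has a rational root at $\delta=1/n$. For large such $n$, the bound $\ell(\theta,1/n)$ is irrational, and $P_{1/n^2}$ has both required properties.
\end{proof}

\subsection{The main results}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
If $C$ is covered, Lemma~\ref{lem:lift} expresses $F_C(P)$ as a linear image of the polytope \eqref{eq:lifted}. Both the map and the polytope are rational when $P$ is. This gives (b), (c) and (d). If $C$ is not covered, Lemmas~\ref{lem:uncovered} and~\ref{lem:positive} give one table at which (c) and (d) fail. Then (b) fails there too.
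\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
\emph{Sufficiency.} By Lemma~\ref{lem:lift}, each remaining feasible set is the polytope of laws $q_j=P(T_j)\star\mu_j$ with $\mu_j$ satisfying \eqref{eq:lifted}. The equations in \eqref{eq:lifted} are consistent, and their matrix does not depend on $P$. Apply a fixed rational generalized inverse to their right-hand side to obtain a solution $\mu_j^0$, possibly with negative entries. Put $q_j^0=P(T_j)\star\mu_j^0$. For a removed component, let $q_j^0$ give the roots their observed law and every other variable the constant response $0$. All entries of $q^0$ are rational functions of $P$.

For feasible $\mu_j$ we have $q_j-q_j^0\in L_{C_j}$. Expand $f$ multilinearly around $q^0$. By Definition~\ref{def:obj}, every term with two or more differences vanishes. Hence, on the feasible set,
\begin{equation}\label{eq:cost}
f=f(q^0)+\sum_{j=1}^Kf\bigl(q_1^0,\dots,P(T_j)\star(\mu_j-\mu_j^0),\dots,q_m^0\bigr).
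\end{equation}
This is affine in $(q_j)$ and in $(\mu_j)$, and its coefficients define $c_0,\dots,c_K$.

\emph{Necessity.} If a remaining component is not covered, its feasible set fails to be a polytope at some admissible table, by Theorem~\ref{thm:dich}. Suppose instead that all are covered and Definition~\ref{def:obj} fails for $i\ne j$. On a finite product space, the product laws of full support span all vectors, and they are network laws on any complex. By multilinearity we may therefore assume that $f(x_1,\dots,x_m)\ne0$ with
\[
x_i=\pi_i\star\nu_i,\qquad x_j=\pi_j\star\nu_j,
\]
where $\nu_i,\nu_j$ are as in Definition~\ref{def:obj}, and $\pi_i$, $\pi_j$ and all the other $x_l$ are product laws of full support.

Let $\bar\mu_i,\bar\mu_j$ be the uniform laws on lifted types. For small $|s|$ and $|s'|$, Lemma~\ref{lem:lift} shows that $\pi_i\star(\bar\mu_i+s\nu_i)$, $\pi_j\star(\bar\mu_j+s'\nu_j)$ and the other $x_l$ form a model. By \eqref{eq:AB} its table does not depend on $(s,s')$. The table is positive because the laws at $s=s'=0$ have full support. The value of the query is a polynomial in $(s,s')$ whose coefficient of $ss'$ is $f(x_1,\dots,x_m)\ne0$. So $f$ is not affine on the feasible set at this table.
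\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
If all components are covered, the feasible sets at a rational admissible table are polytopes with rational vertices. A multilinear form on their product attains its extremes at tuples of vertices. The converse is part of Theorem~\ref{thm:dich}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:assume}]
By Lemma~\ref{lem:lift}, the linear map $(\mu_j)\mapsto(P(T_j)\star\mu_j)$ sends the feasible set of \eqref{eq:lp} onto $\prod_{j\le K}F_{C_j}(P)$. The added constraints describe exactly the preimage of the laws that obey the assumption, and \eqref{eq:cost} holds there.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compat}]
Necessity follows from Lemma~\ref{lem:lift}. Conversely, under (i), a solution $\mu$ of \eqref{eq:lifted} gives the network law $P(T)\star\mu$, which lies in $F_C(P)$ by \eqref{eq:AB}. With (ii), every feasible set is nonempty, so some model produces $P$.
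\end{proof}

\section{Related work}\label{app:related}

\paragraph{Linear programs for causal bounds.}
The response-type program goes back to \citet{balke}. It was extended to all discrete diagrams, as a polynomial program, by \citet{zhang} and \citet{duarte}. When each component has one latent, the feasible sets are polytopes. This fact underlies the bounds of \citet{sachs23} and \citet{shridharan}, and the credal networks of \citet{zaffalon}. The vertex argument in Corollary~\ref{cor:all} is standard in that last setting. \citet{sachs26} derive complete observable constraints for the same class, and note that some diagrams with more latents can be treated after modifying the graph. \citet{rossetto} obtain linear programs when only a causal order is assumed.

\paragraph{Comparison with Bellot.}
\citet{bellot} is the closest work. The reduced program, the division into covering and linearity, and the notion of a linear assumption come from there. So does the observation behind our symbol $*$: a fair mixture of two complementary responses has the same observable effect as a fair mixture of two constants. For three or more hyperedges, that paper shows that the feasible set at a point-mass table is not a polytope when no hyperedge contains all non-roots, and leaves the classification open. Our contributions are the core, the classification at positive tables for all components and domains, and the statements about convex hulls and irrational bounds.

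\paragraph{Networks with independent sources.}
The description of latent structure by a simplicial complex is due to \citet{evans}. Rules that trade latents for directed edges without changing the observational model are given there and by \citet{ansanelli}. \citet{branciard} and \citet[Theorems~2.4 and~2.9]{fritz} showed that the end vertices of a path can be treated as measurement settings. Lemma~\ref{lem:lift} applies this idea to response types and to whole blocks of roots, and the resampling in Lemma~\ref{lem:five} is the same device. Case (4) of that lemma follows the pattern of the argument of \citet{hardy}, and case (5) takes place in the bilocal network of \citet{branciard}. It is well known that sets of network laws are usually not convex. Theorem~\ref{thm:dich} determines when they become polytopes once the observed table is fixed.

\end{document}
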